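# A Strategic Perceptron for Unknown Costs and Inseparable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online linear classification of agents who change their features whenever acceptance is worth the cost of doing so. Ahmadi, Beyhaghi, Blum and Naggita (EC 2021) left two problems open in this model: bounding the number of mistakes when the cost is an unknown weighted $\ell_1$ norm, and bounding it by the hinge loss of the unmanipulated data. We solve both at once, for every norm. An efficient randomized learner that sees only the agents' reports and labels makes $O(L+\gamma^{-8}\log(1/\gamma))$ expected mistakes, where $L$ is the margin-$\gamma$ hinge loss of any halfspace on the true features. The bound depends on neither the dimension nor the horizon. Both halves of this guarantee need randomness. A deterministic learner can be forced into exponentially many mistakes by an unknown Mahalanobis cost, and for a known Euclidean cost its best possible coefficient on $L$ is $\Theta(\log(1/\gamma))$. For unknown weighted $\ell_1$ costs, we also give a deterministic learner with $O(d/\gamma^2)$ mistakes on separable data.

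## 1 Introduction

The Perceptron comes with a guarantee that needs no distributional assumption. On any sequence of points in the unit ball it makes $O(L+\gamma^{-2})$ mistakes, where $L$ is the hinge loss of the best halfspace at margin $\gamma$ (see Mohri and Rostamizadeh, 2013). When the points describe applicants for a loan or a job, however, the learner may not get to see them. An applicant who falls a little short will move just far enough to be accepted. Her report then lies on the decision boundary, and it reveals neither how far she moved nor, if her costs are private, in which direction.

The closest prior work is that of Ahmadi et al. (2021). They show that manipulation can make the Perceptron cycle forever. They repair it, on separable data, for known Euclidean and weighted $\ell_1$ costs, for Euclidean costs of unknown scale, and for a special case of unknown $\ell_1$ costs. They end with two open problems.

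1. Is there a good mistake bound for weighted $\ell_1$ costs when all the weights are unknown?
2. On inseparable data, can the number of mistakes be kept proportional to the hinge loss of the best separator on the *original* points?

Shen et al. (2024) treat more general norms, but their learner knows the norm and the direction of each manipulation. Balcan and Beyhaghi (2025) handle inseparable data, but assume Euclidean costs and features drawn uniformly from a ball. To our knowledge, both problems have remained open for arbitrary sequences. For a general unknown norm, we know of no earlier horizon-free bound better than exhaustive search over classifiers, which is exponential.

Our starting point is an idea from a different model. Dong et al. (2018) study agents who maximize their score minus a homogeneous cost. They observe that such an agent's displacement is a subgradient of the conjugate of her cost, and that Euler's theorem converts this subgradient into the value of the conjugate. They use this to bound regret for a surrogate loss. Plain norms and accept/reject utilities lie outside their approach. We show that if the learner randomizes its threshold, then accept/reject agents with a norm cost behave, *on average*, like agents of Dong et al. whose cost is the squared norm. The learner can therefore optimize over the conjugate of a cost that it never learns.

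### 1.1 Our Results and Techniques

Let $M$ be the number of mistakes, and let $L(u)$ be the total margin-$\gamma$ hinge loss of a vector $u$ on the true features. Features, affordable moves and $u$ all have length at most 1. Section 2 gives the definitions.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1/2]$ there is a randomized learner, which is told nothing about the cost, such that for every norm cost, every adaptive adversary, every horizon and every fixed $u$,*
$$\mathbb E[M]\le C\left(\mathbb E[L(u)]+\gamma^{-8}\log(1/\gamma)\right).$$
*The learner posts only halfspaces and uses $O(d\log(1/\gamma))$ amortized arithmetic operations per round.*

This answers both questions. We also study what can be done without randomness.

| Cost | Deterministic learners | Result |
|---|---|---|
| Unknown weighted $\ell_1$ | $M=O(d(L+\gamma^{-2}))$ | Theorem 3 |
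| Unknown Mahalanobis | $M\ge e^{\Omega(d)}$, even with $L=0$ and $\gamma=1/30$ | Theorem 4 |
| Known, strictly convex | $M=O((L+\gamma^{-2})\log(1/\gamma))$ | Theorem 5 |
| Known Euclidean | The coefficient of $L$ must be $\Omega(\log(1/\gamma))$ | Theorem 6 |

Theorem 1 rests on three ideas. First, a random threshold makes a single report into an unbiased subgradient of the conjugate of the squared cost. Second, we do not post the Perceptron's running sum as our classifier. We use the subgradients to find a classifier to which agents respond by *moving* roughly along that sum. Not knowing how far they moved then does no harm. Third, the algorithm passes through logarithmically many scales, and noise at any one of them can spoil the rest. We run all the scales together, on time windows of geometrically decreasing length, so that each unit of hinge loss is charged only a constant number of times.

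### 1.2 Further Related Work

The model of agents follows Hardt et al. (2016). Chen et al. (2020) give horizon-dependent regret bounds for halfspaces under bounded manipulation. Rosenfeld and Rosenfeld (2024) consider unknown costs with a single deployment. Shao et al. (2023) allow a different manipulation ability for each agent. Cohen et al. (2024) and Ahmadi et al. (2024) study unknown manipulation graphs from a given family.

We use the model of randomization of Ahmadi et al. (2023) and Hutton et al. (2026), in which the agent sees the classifier that was drawn. Those papers assume a known manipulation graph, and they also use constant classifiers to elicit honest reports. An example in which randomization helps on graphs appears in Ahmadi et al. (2024). Miller et al. (2021) estimate responses through random deployments in a stochastic setting.

Several of our tools are borrowed. Raising the threshold and subtracting a full manipulation from a false positive are due to Ahmadi et al. (2021). Perceptrons with general potentials go back to Grove et al. (2001). We choose among scales with importance-weighted exponential weights (Auer et al., 2002). Our use of online gradient descent to make an average of nearby gradients small is in the spirit of Cutkosky et al. (2023).

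## 2 Model and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $(z)_+=\max(z,0)$. A compact convex set $K\subseteq\mathbb R^d$ is fixed in advance. It contains the origin and lies in the unit ball. The cost of a displacement $z$ is
$$\|z\|_K=\inf\{\tau\ge0:z\in\tau K\}.$$
After scaling, this covers all norms, as well as asymmetric costs and immutable features. Acceptance is worth 1 to every agent. Each round $t=1,\dots,n$ proceeds as follows.

1. The learner chooses a distribution over classifiers $(\beta,b)\in\mathbb R^d\times\mathbb R$. Such a classifier accepts a report $\hat x$ if $\langle\beta,\hat x\rangle\ge b$.
2. An adversary, who knows this distribution and the whole past, chooses features $x_t$ with $\|x_t\|\le1$ and a label $y_t\in\{-1,1\}$.
3. A classifier is drawn and posted. If some accepted point costs at most 1 to reach, the agent reports a cheapest one, breaking ties arbitrarily. Otherwise she reports $x_t$.
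4. The learner observes the report $\hat x_t$ and the label $y_t$. It makes a mistake if it accepted a negative agent or rejected a positive one.

The learner is given $\gamma\in(0,1/2]$. For $\|u\|\le 1$, put
$$\ell_t=\left(1-y_t\langle u,x_t\rangle/\gamma\right)_+,\qquad L(u)=\sum_t\ell_t .$$
Thus $y_t\langle u,x_t\rangle\ge\gamma(1-\ell_t)$, and $L(u)=0$ means that $u$ separates the true features with margin $\gamma$. In the notation of Ahmadi et al. (2021), $1/\gamma=R|w^*|$. A separator with an intercept is handled by appending an immutable constant feature and rescaling.

Let $h(\beta)=\max_{v\in K}\langle\beta,v\rangle$. This function is nonnegative, convex, 1-Lipschitz and positively homogeneous. Its subdifferential $\partial h(\beta)$ is the set of maximizers $v$.

**Lemma 1.** *Let $s=\langle\beta,x\rangle$. The agent is accepted if and only if $b\le s+h(\beta)$. If $s<b\le s+h(\beta)$, then*
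$$\hat x=x+\frac{b-s}{h(\beta)}\,v\quad\text{for some }v\in\partial h(\beta).$$
*In every other case $\hat x=x$. In particular, $\|\hat x\|\le2$.*

*Proof.* A displacement $\tau v$ with $v\in K$ raises the score by at most $\tau h(\beta)$. For $\tau>0$, equality holds exactly when $v\in\partial h(\beta)$. The agent uses the smallest sufficient $\tau$, provided that it is at most 1. ∎

## 3 Recovering a Convex Problem

This section shows how to obtain valid Perceptron updates without knowing $K$. To see the difficulty, suppose that a negative agent reports $\hat x=x+\tau v$, with $\tau\in[0,1]$ unknown. Even if we knew $v$, the natural update $v-\hat x=-x+(1-\tau)v$ would be safe only when $\langle u,v\rangle$ is not too negative. For Euclidean costs, $v$ is parallel to the classifier, which the Perceptron keeps aligned with $u$. For other costs there is no such relation, so we have to arrange one.

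### 3.1 Revealed Subgradients

Let $f^*(\beta)=\frac12h(\beta)^2$. This is the conjugate of $\frac12\|\cdot\|_K^2$, and $\partial f^*(\beta)=h(\beta)\,\partial h(\beta)$. Euler's identity, as used by Dong et al. (2018), reads
$$\langle\beta,g\rangle=h(\beta)^2\qquad\text{for all }g\in\partial f^*(\beta).\tag{1}$$

A *probe* at $\beta$ takes one round. With probability $1/2$, post $(\beta,b)$ with $b$ uniform on $[-2,4]$, and return $24\hat x$. Otherwise post $(0,1)$, which rejects everyone, and return $-24\hat x$.

**Claim 1.** *If $\|\beta\|\le2$, then for every agent the probe has norm at most 48 and its expectation lies in $\partial f^*(\beta)$.*

*Proof.* Write $h=h(\beta)$. The interval $[s,s+h]$ lies in $[-2,4]$. By Lemma 1, the mean displacement in the first branch is
$$\frac16\int_s^{s+h}\frac{b-s}{h}\,v(b)\,db=\frac h{12}\,\bar v$$
for some $\bar v$ in the convex set $\partial h(\beta)$. (It is zero if $h=0$.) The probe therefore has mean $12(x+h\bar v/12)-12x=h\bar v$. ∎

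The true features cancel, so it does not matter that they are adversarial.

We will maintain a running sum $\theta$ of updates. For a scale $\lambda\in(0,1]$, define
$$\Phi_\lambda(\theta)=\max_\beta\left\{\langle\theta,\beta\rangle-\tfrac12\|\beta\|^2-f^*(\beta)/\lambda\right\},$$
and let $\beta_\lambda(\theta)$ be the maximizer. It satisfies $\lambda(\theta-\beta)\in\partial f^*(\beta)$. Thus $\theta-\beta$ points in a direction of manipulation. This direction is aligned with $u$ as soon as $\langle u,\theta\rangle\ge\|\beta\|$.

**Claim 2.** *For all $\theta,a\in\mathbb R^d$:*

- *(a) $\|\beta_\lambda(\theta)\|^2\le2\Phi_\lambda(\theta)$ and $\|\theta\|^2\le2(1+1/\lambda)\Phi_\lambda(\theta)$;*
- *(b) $\Phi_\lambda(\theta+a)\le\Phi_\lambda(\theta)+\langle\beta_\lambda(\theta),a\rangle+\frac12\|a\|^2$;*
- *(c) $\Phi_{4\lambda}(\theta/4)\le\Phi_\lambda(\theta)/4$.*

*Proof.* By strong concavity, the objective at any $\beta$ is at most $\Phi_\lambda(\theta)-\frac12\|\beta-\beta_\lambda(\theta)\|^2$. Taking $\beta=0$ gives the first part of (a). Adding $\langle a,\beta\rangle$ and maximizing gives (b). The second part of (a) follows from $f^*(\beta)\le\frac12\|\beta\|^2$. For (c), the objective on the left is pointwise at most a quarter of the objective defining $\Phi_\lambda(\theta)$. ∎

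### 3.2 Sound Update Rules

An *update rule* consists of a distribution over classifiers, a criterion for *flagging* a round, and an update vector $a$ for each flagged round. The flag and the vector are computed from what the learner observes. Every mistake must be flagged.

Fix an accuracy $\sigma\in(0,1/2]$, and put $\rho=\sigma^5$.

**Definition 1.** A rule is *sound* for $(\theta,\lambda)$ if the following hold for every agent $(x,y)$.

- (i) In a flagged round, $\|a\|\le5$ and $\langle\beta_\lambda(\theta),a\rangle\le10\sigma$.
- (ii) For every $u$ with $\|u\|\le1$ and
$$\lambda(\langle u,\theta\rangle-1)\ge-2\sigma^2,\tag{2}$$
we have $\mathbb E\big[\mathbf 1\{\text{flag}\}\,(\langle u,a\rangle-y\langle u,x\rangle+3\sigma)\big]\ge0$.

**Theorem 2.** *For $\lambda\in[\sigma^2,1]$, there is a procedure $\mathrm{Calibrate}(\theta,\lambda)$ that uses $O(\lambda^{-1}\sigma^{-4}\log(1/\sigma))$ rounds and returns an update rule. If $\Phi_\lambda(\theta)\le1/2$, the rule is sound with probability at least $1-\rho$.*

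The proof has four steps.

1. We use probes to find a small cloud of classifiers whose average response is known. A cloud is needed because $h$ may have a kink at $\beta_\lambda(\theta)$.
2. We use Euler's identity to set the threshold, and we define the rule.
3. We verify (i).
4. We verify (ii), by showing that an agent moves almost the same expected amount under every classifier in the cloud.

**Step 1.** Put $\delta=\sigma^2/20$. The following claim is an application of stochastic gradient descent, and is proved in Appendix A.

**Claim 3.** *With $2m$ probes, where $m=O(\lambda^{-1}\sigma^{-4}\log(1/\sigma))$, one can compute $\bar\beta,\beta_1,\dots,\beta_m$ with $\|\bar\beta\|\le1$ and $\|\beta_i-\bar\beta\|\le\delta$. If $\Phi_\lambda(\theta)\le 1/2$, then with probability at least $1-\rho$ each $\partial h(\beta_i)$ is a single point $v_i$, and*
$$\|\bar\beta-\beta_\lambda(\theta)\|\le\sigma,\qquad\Big\|\frac1m\sum_ih_iv_i-q\Big\|\le2\delta,\tag{3}$$
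*where $h_i=h(\beta_i)$ and $q=\lambda(\theta-\bar\beta)$.*

The learner knows $q$, although it does not know $h_i$ or $v_i$.

**Step 2.** Let $\hat h=\sqrt{(\langle\bar\beta,q\rangle)_+}$. The procedure returns the following rule.

> Post $(\beta_i,b)$, with $i$ uniform in $\{1,\dots,m\}$ and $b$ independently uniform on $[\hat h,\hat h+\sigma]$.
>
> **If $y=1$:** flag the round if the agent is rejected, and set $a=\hat x$.
>
> **If $y=-1$:** flag the round if the agent is accepted or $\langle\bar\beta,\hat x\rangle\ge-\sigma$. Set $a=\omega q-\hat x$, where $\omega=1/\sigma$ if $\hat h\le2\sigma$, and $\omega=\mathbf 1\{\text{accepted}\}/(\hat h-\sigma)$ otherwise.

Every mistake is flagged. For the rest of the proof, assume that the conclusions of Claim 3 hold.

Let $\bar h$ be the average of the $h_i$. Each $h_i$ is within $\delta$ of $h(\bar\beta)$. Hence $h_i\le 2$, $|h_i-\bar h|\le2\delta$, and the variance of the $h_i$ is at most $\delta^2$. By (1) and (3),
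$$|\langle\bar\beta,q\rangle-\bar h^2|\le2\delta+\Big|\frac1m\sum_i\langle\bar\beta-\beta_i,h_iv_i\rangle\Big|+\delta^2\le5\delta .$$
It follows that
$$|\hat h-\bar h|\le\sqrt{5\delta}=\sigma/2,\qquad\|q\|\le\bar h+2\delta\le\hat h+\sigma.\tag{4}$$

Fix an agent and write $s_i=\langle\beta_i,x\rangle$. Then $s_i+h_i$ is within $\sigma/2+3\delta\le\sigma$ of $\langle\bar\beta,x\rangle+\hat h$. Also $\langle\beta_i,\hat x\rangle$ is within $2\delta$ of $\langle\bar\beta,\hat x\rangle$. Lemma 1 now gives
$$\text{rejected}\ \Rightarrow\ \hat x=x\ \text{ and }\ \langle\bar\beta,x\rangle\le2\sigma,\tag{5}$$
$$\text{accepted}\ \Rightarrow\ \langle\bar\beta,x\rangle\ge-\sigma\ \text{ and }\ \langle\bar\beta,\hat x\rangle\ge\hat h-\sigma.\tag{6}$$
In particular, a negative agent is flagged exactly when $\langle\bar\beta,x\rangle\ge-\sigma$. This event does not depend on the classifier drawn, which is why we flag some rounds that are not mistakes.

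**Step 3.** By (4), $\|\omega q\|\le3$ under either definition of $\omega$, so $\|a\|\le5$. We bound $\langle\bar\beta,a\rangle$ in a flagged round using (5), (6) and $\langle\bar\beta,q\rangle\le\hat h^2$.

- If $y=1$, it is at most $2\sigma$.
- If $y=-1$ and $\hat h\le2\sigma$, it is at most $\hat h^2/\sigma+\sigma\le5\sigma$.
- If $y=-1$, $\hat h>2\sigma$ and the agent is rejected, it is at most $\sigma$.
- If $y=-1$, $\hat h>2\sigma$ and the agent is accepted, it is at most $\hat h^2/(\hat h-\sigma)-(\hat h-\sigma)\le3\sigma$.

Replacing $\bar\beta$ by $\beta_\lambda(\theta)$ adds at most $5\sigma$. This proves (i).

**Step 4.** A flagged positive agent has $a=x$, so (ii) is immediate for $y=1$. It remains to consider a negative agent who is flagged with probability one. By Lemma 1,
$$\mathbb E[\hat x]-x=\frac1m\sum_i\kappa_iv_i,\qquad\kappa_i=\int_0^1\Pr_b\,[\,s_i+\tau h_i<b\le s_i+h_i\,]\,d\tau .$$
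The density of $b$ is at most $1/\sigma$, so $\kappa_i\le h_i/\sigma$. Changing $i$ moves each endpoint of the interval by at most $4\delta$, so $|\kappa_i-\kappa_{i'}|\le8\delta/\sigma$. Moreover, the average $\bar\kappa$ of the $\kappa_i$ is at most $\Pr[\text{accepted}]$.

Put $r=\bar\kappa/\bar h$, with $r=0$ if $\bar h=0$. Then $0\le r\le1/\sigma$, and
$$|\kappa_i-rh_i|\le|\kappa_i-\bar\kappa|+r|\bar h-h_i|\le10\delta/\sigma .$$
Together with (3), this gives $\|\mathbb E[\hat x]-x-rq\|\le12\delta/\sigma\le\sigma$. Therefore
$$\mathbb E\langle u,a\rangle\ge-\langle u,x\rangle+(\mathbb E[\omega]-r)\langle u,q\rangle-\sigma .$$

We have $0\le\mathbb E[\omega]-r\le1/\sigma$. This is clear when $\hat h\le2\sigma$. When $\hat h>2\sigma$, it follows from $\bar\kappa\le\Pr[\text{accepted}]$ and $\bar h\ge\hat h-\sigma>\sigma$. Finally, (2) gives $\langle u,q\rangle\ge\lambda(\langle u,\theta\rangle-1)\ge-2\sigma^2$. Hence $\mathbb E\langle u,a\rangle\ge-\langle u,x\rangle-3\sigma$. This proves (ii) and Theorem 2. ∎

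## 4 Mistake Minimization

We now prove Theorem 1. Let $k$ be the least integer with $\sigma:=2^{-k}\le\gamma/1000$, so that $k\ge11$. Set
$$N=\lceil30000/\gamma^2\rceil,\qquad\eta=\frac{18}{N\gamma},\qquad W=\lceil\sigma^{-5}\ln(1/\sigma)\rceil .$$
The algorithm has *levels* $j=0,\dots,k$. Level $j$ holds a vector $\theta_j$ and an update rule, and works at scale $\lambda_j=4^{j-k}$. We fix the comparator $u$ throughout.

### 4.1 Sharing Mistakes among Levels

A *batch* collects one averaged update for every level.

> **Algorithm 1: One batch**
>
> Set $V_j=0$ and $A_j=0$ for all $j$. Call level $j$ *active* while $V_j<W$.
>
> **While** some level is active:
> 1. Draw an active level $j$ with probability $p_j$ proportional to $(k+1)^{-V_j/W}$, and play its rule for one round.
> 2. If the round is flagged with vector $a$, add $1/p_j$ to $V_j$ and $a/p_j$ to $A_j$.
>
> **Return** $\bar a_j=A_j/V_j$ for each $j$.

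A batch need not end, since flags may stop arriving. The next lemma says that a batch costs few mistakes, however long it lasts and however many levels there are. Its proof is in Appendix A.

**Lemma 2.** *A batch contains at most $4W$ mistakes. Suppose also that at its start the rule of level $j$ is sound for $(\theta_j,\lambda_j)$ and (2) holds for this pair. Then $\bar a_j$, if returned, satisfies the bounds in (i). Moreover, with conditional probability at least $1-2\rho$, either the batch does not end or*
$$\langle u,\bar a_j\rangle\ge\frac\gamma2-\frac{2\gamma}{W}\sum_{t\in\text{batch}}\ell_t.\tag{7}$$

### 4.2 The Algorithm

> **Algorithm 2: Strategic Perceptron for an unknown cost**
>
> Run batches one after another. Level $j$ groups them into *steps* of $2^{k-j}$ batches, and groups its steps into *blocks* of $N$ steps. Between batches, it acts as follows.
>
> - **At the start of a block:** set $\theta_j$ to the output of the most recently finished block of level $j-1$, called the *parent*. If $j=0$ or there is no such block, set $\theta_j=0$.
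> - **At the start of a step:** obtain a new rule from $\mathrm{Calibrate}(\theta_j,\lambda_j)$.
> - **At the end of a step:** add to $\theta_j$ the mean of the vectors $\eta\bar a_j$ returned during the step.
> - **At the end of a block:** output $\theta_j/4$.
>
> Between two batches, all endings are processed before any start.

Call a finished block *noisy* if the hinge loss in its batches averages more than $W/36$ per batch. Say that a block has an *accident* if, for its own level, Theorem 2 or Lemma 2 is used with its hypotheses satisfied and its conclusion fails. Given the past at the start of a block, an accident has probability at most
$$N\rho+2N2^k\rho\le3N\sigma^4\le\sigma^2.\tag{8}$$

A block of level 0 always has a *good start*. A block of level $j\ge1$ has a good start if initially $\Phi_{\lambda_j}(\theta_j)\le1/8$ and $\langle u,\theta_j\rangle\ge2$.

**Lemma 3.** *Suppose that a finished block of level $j$ has a good start, is not noisy, and has no accident. Then $j<k$, and its output is a good start for level $j+1$.*

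*Proof.* Let $\theta^{(i)}$ be the vector after $i$ steps. We show by induction that
$$\Phi_{\lambda_j}(\theta^{(i)})\le\frac18+\frac{3i}{8N},\qquad\langle u,\theta^{(i)}\rangle\ge\langle u,\theta^{(0)}\rangle+\frac{9i}N-1.\tag{9}$$
Both hold for $i=0$. Suppose that they hold up to $i<N$. The first inequality shows that each of the first $i+1$ calibrations meets the hypothesis of Theorem 2, so these rules are sound. The second gives (2) for these steps. Indeed, for $j\ge1$ it gives $\langle u,\theta\rangle\ge1$, and for $j=0$ it gives $\langle u,\theta\rangle\ge-1$, which suffices because $\lambda_0=\sigma^2$.

By Claim 2(b) and (i), the next step raises the potential by at most
$$10\eta\sigma+\frac{25}2\eta^2=\frac1N\left(\frac{180\sigma}\gamma+\frac{4050}{N\gamma^2}\right)\le\frac3{8N}.$$
By (7), each step raises $\langle u,\theta\rangle$ by at least $\eta\gamma/2=9/N$, less a hinge-loss term. Since the block is not noisy, these terms total at most $2\eta\gamma N/36=1$. This proves (9).

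The final vector therefore has $\Phi_{\lambda_j}(\theta^{(N)})\le1/2$ and $\langle u,\theta^{(N)}\rangle\ge8$. If $j=k$, then $\lambda_j=1$ and Claim 2(a) gives $\|\theta^{(N)}\|^2\le2$, a contradiction. So $j<k$, and Claim 2(c) shows that $\theta^{(N)}/4$ is a good start. ∎

*Proof of Theorem 1.* Call a block of level $k$ an *epoch*, and measure time in epochs. The blocks of level $j$ are then the dyadic intervals of length $2^{k-j}$. A block $[s,s+l)$ with $l\ge2$ is the parent of the two halves of $[s+l,s+2l)$. By induction on $l$, the epochs descended from it are the $l$ epochs in $[s+2l-2,s+3l-2)$. Here we count an epoch as its own descendant and ancestor.

Let $Z\le n$ be the number of epochs finished by round $n$. All but at most $2^{k+1}$ of them have a chain of ancestors reaching level 0. By Lemma 3, every such chain contains a block that is noisy or has an accident. We count the two possibilities separately.

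*Noisy ancestors.* The descendants of $[s,s+l)$ lie in its extension $[s,s+3l)$. If one dyadic interval contains another, the same is true of their extensions. It is therefore enough to consider the maximal noisy blocks, which are disjoint. A noisy block of length $l$ carries hinge loss more than $lNW/36$. So at most $108L(u)/(NW)$ epochs have a noisy ancestor.

*Accidents.* A block of length $l$ has $l$ descendant epochs. The blocks started at any one level have total length at most $Z+2^k$. By (8), the expected number of epochs descended from a block with an accident is at most
$$(k+1)\sigma^2(\mathbb E[Z]+2^k)\le\tfrac12(\mathbb E[Z]+2^k).$$

Adding these counts and rearranging gives
$$\mathbb E[Z]\le5\cdot2^k+\frac{216\,\mathbb E[L(u)]}{NW}.$$

At most $N(Z+1)$ batches are started, and each contains at most $4W$ mistakes. Level $j$ calibrates at most $1+N(Z+1)2^{j-k}$ times, and each calibration takes $O(2^{k-2j}W)$ rounds. Counting every calibration round as a mistake and summing over $j$, we get $M=O(WN(Z+1)+2^kW)$. Hence
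$$\mathbb E[M]=O\big(\mathbb E[L(u)]+2^kNW\big)=O\big(\mathbb E[L(u)]+\gamma^{-8}\log(1/\gamma)\big).$$
Each round needs $O(d+k)$ operations, and each batch needs a further $O(kd)$. ∎

## 5 Deterministic Learners

### 5.1 Unknown Costs

A weighted $\ell_1$ cost has $K=\operatorname{conv}\{\pm\alpha_ie_i\}$, with weights $\alpha_i\in[0,1]$. There are then only $2d$ candidates for the direction in which agents would respond to the comparator. It is enough to guess this one direction.

**Theorem 3.** *For unknown weighted $\ell_1$ costs, a deterministic learner achieves $M\le2d\lceil82/\gamma^2\rceil+16dL(u)$ for every $u$.*

*Proof.* Let $Q=\lceil82/\gamma^2\rceil$. The learner cycles through the guesses $e\in\{\pm e_1,\dots,\pm e_d\}$, and gives each an *attempt* lasting $Q$ mistakes. An attempt starts from $(\beta,b)=(0,0)$ and $A=1$. After each mistake it does one of the following.

- On a false positive, add $\frac\gamma{10}g$ to $(\beta,b)$, where $g=(-\hat x,1)$.
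- On a false negative with $\langle\beta,\hat x\rangle\le\gamma/2$, add $\frac\gamma{10}g$, where $g=(\hat x,0)$.
- On any other false negative, decrease $A$ by $\gamma/2$.

It then projects $(\beta,b)$ onto the convex set
$$S_A=\{(\beta,b):\|\beta\|\le1,\ \langle\beta,e\rangle\ge0,\ b\le A\langle\beta,e\rangle\}.$$

Some guess $e$, with weight $\alpha$, has $\langle u,e\rangle\ge0$ and $h(u)=\alpha\langle u,e\rangle$. Consider an attempt with this guess. On a false negative, $\hat x=x$ and
$$\langle\beta,x\rangle<b-h(\beta)\le(A-\alpha)\langle\beta,e\rangle .$$
So $A$ decreases only when $A-\alpha>\gamma/2$. There are at most $2/\gamma$ decreases, $A\ge\alpha$ throughout, and the point $(u,h(u))$ stays in $S_A$.

In the first two cases $\|g\|^2\le5$, and
$$\langle(u,h(u))-(\beta,b),g\rangle\ge\gamma(1/2-\ell_t).$$
For a false positive this follows from $\langle\beta,\hat x\rangle\ge b$ and $\langle u,\hat x\rangle\le\langle u,x\rangle+h(u)$. For a false negative it is immediate. Each such update therefore lowers the squared distance to $(u,h(u))$ by at least $\gamma^2(1-4\ell_t)/20$. Projections do not increase this squared distance, and it starts at no more than 2.

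The attempt thus has at most $40/\gamma^2+2/\gamma+4L'\le Q/2+4L'$ mistakes, where $L'$ is its hinge loss. Every completed cycle of $2dQ$ mistakes carries hinge loss at least $Q/8$, and the bound follows. ∎

No such result holds for general norms, even nearly Euclidean ones.

**Theorem 4.** *Let $n<\frac12e^{(d-1)/50}$. For every deterministic learner, there are a cost $2\sqrt{z^\top A^{-1}z}$ with $\frac12I\preceq A\preceq\frac32I$ and a sequence of $n$ agents, separable with margin $1/30$, on which the learner errs in every round.*

*Proof.* We first generate a transcript and then choose a cost that explains it. Let $e=e_1$. If $\beta=0$, show whichever of $(e/20,+1)$ and $(-e/20,-1)$ is misclassified. Otherwise rescale the classifier so that $\|\beta\|=1$.

- If $b>0.6$, show $\hat x=e/20$ with label $+1$.
- If $b\le0.6$, show $\hat x=-e/20+r\beta$ with label $-1$, where $r=(b+\langle\beta,e\rangle/20)_+\le0.65$.

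Let $w$ have first coordinate 0 and independent uniform entries $\pm1/\sqrt{d-1}$ elsewhere. By Hoeffding's inequality, $\Pr[|\langle\beta,w\rangle|>0.2]\le2e^{-(d-1)/50}$ for each unit $\beta$. So we can fix $w$ with $|\langle\beta,w\rangle|\le0.2$ for all $n$ classifiers. Put
$$A=I+\tfrac12(ew^\top+we^\top),\qquad u=(e+w)/\sqrt2 .$$
The eigenvalues of $A$ lie in $[\frac12,\frac32]$, and $Au=\frac32u$. Agents move in the direction $A\beta$. For every classifier in the transcript, $h(\beta)=\frac12\sqrt{\beta^\top A\beta}\le0.55$.

In the first case, the agent $x=e/20$ cannot reach the threshold and reports honestly. In the second case, take
$$x=-e/20+r\beta-\tfrac{2r}3A\beta,$$
which has norm less than 1. If $r=0$, she is accepted without moving. If $r>0$, the point $\hat x=x+\frac{2r}3A\beta$ lies on the decision boundary and costs $\frac{8r}3h(\beta)<1$ to reach. It is therefore her best response. Every round is a mistake, and every agent has $y\langle u,x\rangle=1/(20\sqrt2)>1/30$. ∎

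### 5.2 The Coefficient of the Hinge Loss

Call $K$ *strictly convex* if every nonzero linear function has a unique maximizer on it. Euclidean balls are the main example.

**Theorem 5.** *If $K$ is known and strictly convex, a deterministic learner achieves $M=O((L(u)+\gamma^{-2})\log(1/\gamma))$ for every $u$.*

*Proof.* Given $\theta$, let $p$ be its Euclidean projection onto $K$. Post $\beta=\theta-p$ and $b=\langle\beta,p\rangle$. Since $p\in\partial h(\beta)$, we have $b=h(\beta)$. On a mistake, add $\eta a$ to $\theta$, where $a=\hat x$ for a false negative and $a=p-\hat x$ for a false positive.

By Lemma 1, $\langle\beta,a\rangle\le0$, and $a=yx+cp$ for some $c\in[0,1]$. This also holds when $\beta=0$. Hence each update raises $\operatorname{dist}(\theta,K)^2$ by at most $4\eta^2$.

Let $Q=\lceil600/\gamma^2\rceil$ and $J=\lceil\log_2(4/\gamma)\rceil$. A *pass* starts from $\theta=0$ and has stages $j=0,\dots,J$ of $Q$ mistakes each. Stage $j$ uses $H_j=2^j\gamma/4$ and $\eta=10H_j/(Q\gamma)$. When a pass ends, a new one begins. Since $4Q\eta^2\le\frac34H_j^2$, induction gives $\operatorname{dist}(\theta,K)\le H_j$ throughout stage $j$.

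Suppose that a completed pass has hinge loss at most $Q/10$. We claim that stage $j$ ends with $\langle u,\theta\rangle\ge4H_j$. The stage starts with $\langle u,\theta\rangle=0$ if $j=0$, and inductively with $\langle u,\theta\rangle\ge2H_j$ otherwise. As long as this quantity is at most $H_j$ below its starting value, we have
$$\langle u,p\rangle\ge\langle u,\theta\rangle-H_j\ge-\gamma/2,$$
and so $\langle u,a\rangle\ge\gamma(1/2-\ell_t)$. The loss terms contribute at most $\eta\gamma Q/10=H_j$ in total, so the condition persists. The net gain over the stage is at least $5H_j-H_j$, which proves the claim.

At the end of the pass, $4H_J\le\|\theta\|\le1+H_J$. This is impossible because $H_J\ge1$. So every completed pass has hinge loss above $Q/10$, and $M\le(J+1)(Q+10L(u))$. ∎

The logarithmic coefficient cannot be improved.

**Theorem 6.** *Let $d\ge2$ and $\gamma\le16^{-d}/(32d^2)$, and let $K$ be the known Euclidean ball of radius $1/2$. For every deterministic learner and every $n$, there are a sequence of agents and a comparator $u$ with $M=n$ and $L(u)\le6n/d$.*

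For small $\gamma$ we may take $d=\Theta(\log(1/\gamma))$. Any deterministic bound $M\le C_1L(u)+C_2$ with horizon-independent constants then has $C_1=\Omega(\log(1/\gamma))$, however large $C_2$ is.

*Proof.* Put $\varepsilon=4^{-d}$, and define the matrix $\Gamma$ by
$$\Gamma_{ii}=16^{i-d},\qquad\Gamma_{ij}=-16^{\min(i,j)-d}\quad(i\ne j).$$
Rescaled to have unit diagonal, $\Gamma$ has off-diagonal entries $-4^{-|i-j|}$, whose absolute values sum to at most $2/3$ in each row. Hence $\Gamma\succeq\frac1316^{1-d}I\succeq\varepsilon^2I$. Choose vectors $u_1,\dots,u_d\in\mathbb R^d$ with Gram matrix $\Gamma$. They have norm at most 1.

For $z\in\mathbb R^d$, let $x(z)$ be the point with $\langle u_i,x(z)\rangle=\gamma z_i$ for all $i$. Every $z$ used below has $\|z\|\le4d^2$, so $\|x(z)\|\le\gamma\|z\|/\varepsilon\le1/2$.

We build $d$ sequences of agents, and evaluate sequence $i$ with $u_i$. In each round, all the sequences produce the same observation, the learner errs, and the $d$ hinge losses sum to at most 6. The theorem follows by averaging.

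If $\beta=0$, one of $(x(\mathbf 1),+1)$ and $(-x(\mathbf 1),-1)$ is misclassified. We use it in all sequences, at no loss. Otherwise write $\beta=\sum_i\mu_iu_i$, and rescale the classifier so that $\max_i|\mu_i|=1$. Then $\varepsilon\le\|\beta\|\le2$ and $\langle\beta,x(z)\rangle=\gamma\langle\mu,z\rangle$. An agent is accepted exactly when $\langle\beta,x\rangle\ge c:=b-\|\beta\|/2$. If $|c|>d\gamma$, one of the same two agents is misclassified. So assume that $|c|\le d\gamma$, and take the first case that applies.

*Case 1: some $\mu_i\le-1/d$.* Let $z_i=3d^2$, and let the other entries of $z$ be 1.

*Case 2: $\sum_j\mu_j\le5$.* Some $\mu_i$ equals 1. Let $z_i=-5$, and let the other entries be 1.

In both cases $\langle\mu,z\rangle<0$. All sequences use $(x(z),+1)$ if $c\ge0$, and $(-x(z),-1)$ if $c<0$. The learner errs, and the losses sum to at most 6.

*Case 3: all $\mu_j>-1/d$ and $\sum_j\mu_j>5$.* Let $i$ be the first index with $\mu_i\ge1/d$. Then $\sum_{j>i}\mu_j\ge3$, so
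$$\langle u_i,\beta\rangle=16^{i-d}\Big(\mu_i-\sum_{j>i}\mu_j-\sum_{j<i}16^{j-i}\mu_j\Big)\le16^{i-d}(1-3+1)\le-\varepsilon^2 .$$
Let $z_i=3d^2$, and let the other entries be $-1$. Put $x=x(z)$ and $x'=x+\beta/(4\|\beta\|)$. Since $2d\gamma\le\langle\beta,x\rangle\le4d^2\gamma$ and $5d^2\gamma<\varepsilon/4$, we have
$$c<\langle\beta,x\rangle<\langle\beta,x'\rangle<b .$$
So $x$ and $x'$ move to the same point on the boundary, and both are accepted. Sequence $i$ uses $(x',-1)$, which has no loss because $\langle u_i,x'\rangle\le3d^2\gamma-\varepsilon^2/8\le-\gamma$. Every other sequence uses $(x,-1)$, also with no loss. ∎

## 6 Discussion and Open Questions

Two kinds of question remain. The first is quantitative. We do not claim that the exponent 8 in Theorem 1 is optimal. The only lower bound we know for the additive term is the classical $\Omega(\gamma^{-2})$, and the gap comes from calibration. Can an unknown norm be handled with $\tilde O(\gamma^{-2})$ mistakes? Can the coefficient of the hinge loss be brought close to 1?

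The second concerns the agents. We assume that they share one cost, so that probes on some agents predict the responses of others. How much may their costs differ before a horizon-free bound becomes impossible?

## A Missing Proofs in Sections 3 and 4

We use two standard inequalities.

- **Ville's inequality.** A nonnegative supermartingale started at 1 ever reaches $1/\rho$ with probability at most $\rho$.
- **Pinelis (1994, Theorem 3.5).** If $X_1,\dots,X_m$ are martingale differences in a Euclidean space with $\|X_i\|\le c$, then $\Pr[\|\sum_iX_i\|\ge z]\le2e^{-z^2/(2mc^2)}$.

### Proof of Claim 3

Take $m=\lceil C_0\lambda^{-1}\sigma^{-4}\ln(1/\sigma)\rceil$ for a sufficiently large absolute constant $C_0$. The procedure below is defined for every $\theta$, and we analyze it when $\Phi_\lambda(\theta)\le1/2$. The function
$$F(\beta)=f^*(\beta)+\tfrac\lambda2\|\beta\|^2-\lambda\langle\theta,\beta\rangle$$
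is $\lambda$-strongly convex and is minimized at $\beta^\circ=\beta_\lambda(\theta)$. By Claim 2(a), $\|\beta^\circ\|\le1$ and $\lambda\|\theta\|\le\sqrt2$. For $\|\beta\|\le2$, a probe at $\beta$ plus $\lambda(\beta-\theta)$ has norm at most $G=52$, and its conditional mean lies in $\partial F(\beta)$. In each of the two phases below, $g_i$ denotes the $i$th such vector and $\nabla_i$ its conditional mean.

*Phase 1.* Run $m$ steps of projected stochastic gradient descent on the unit ball, starting at 0, with step sizes $2/(\lambda i)$. Let $\bar\beta$ be the average of the iterates $w_1,\dots,w_m$. The analysis follows Hazan et al. (2007) and Kakade and Tewari (2008). With $\Delta_i=w_i-\beta^\circ$,
$$\langle g_i,\Delta_i\rangle\le\frac{\lambda i}4\left(\|\Delta_i\|^2-\|\Delta_{i+1}\|^2\right)+\frac{G^2}{\lambda i}.$$
Summing gives
$$\sum_i\langle g_i,\Delta_i\rangle\le\frac\lambda4\sum_i\|\Delta_i\|^2+\frac{G^2(1+\ln m)}\lambda .$$
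By Hoeffding's lemma,
$$\exp\Big(\frac\lambda{2G^2}\sum_i\Big[\langle\nabla_i-g_i,\Delta_i\rangle-\frac\lambda4\|\Delta_i\|^2\Big]\Big)$$
is a supermartingale. So with probability at least $1-\rho/3$, the sum in the exponent is at most $2G^2\ln(3/\rho)/\lambda$. Strong convexity gives $F(w_i)-F(\beta^\circ)\le\langle\nabla_i,\Delta_i\rangle-\frac\lambda2\|\Delta_i\|^2$. Adding these bounds and using convexity,
$$F(\bar\beta)-F(\beta^\circ)\le\frac{G^2(1+\ln m+2\ln(3/\rho))}{\lambda m}\le\frac{\delta^2}8.\tag{10}$$
In particular, $\|\bar\beta-\beta^\circ\|\le\delta/(2\sqrt\lambda)\le\sigma$.

*Phase 2.* Start with $\xi_1=0$. For $i=1,\dots,m$, probe at $\beta_i=\bar\beta+\xi_i+\zeta_i$, where $\zeta_i$ is a fresh uniform point in the ball of radius $\delta^2/(8G)$. Let $\xi_{i+1}$ be the projection of $\xi_i-\frac\delta{2G\sqrt m}g_i$ onto the ball of radius $\delta/2$. Then $\|\beta_i-\bar\beta\|\le\delta$.

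A convex function is differentiable almost everywhere, so almost surely $\partial h(\beta_i)=\{v_i\}$. Conditioning on the past and on $\zeta_i$, we get
$$\nabla_i=h_iv_i+\lambda(\beta_i-\theta).$$
The regret bound for online gradient descent (Zinkevich, 2003), which is the same telescoping argument with a constant step, gives
$$\frac1m\sum_i\langle g_i,\xi_i-\xi\rangle\le\frac{\delta G}{2\sqrt m}\qquad\text{whenever }\|\xi\|\le\delta/2.$$
Put $\epsilon=2G\sqrt{2\ln(6/\rho)/m}$. By two applications of Pinelis's inequality, with probability at least $1-2\rho/3$,
$$\Big\|\frac1m\sum_i(g_i-\nabla_i)\Big\|\le\epsilon,\qquad\Big|\frac1m\sum_i\langle g_i-\nabla_i,\xi_i\rangle\Big|\le\frac{\epsilon\delta}2 .$$
By convexity and (10),
$$-\langle\nabla_i,\xi_i\rangle=\langle\nabla_i,\bar\beta-\beta_i\rangle+\langle\nabla_i,\zeta_i\rangle\le F(\bar\beta)-F(\beta_i)+\frac{\delta^2}8\le\frac{\delta^2}4 .$$
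Let $\bar\nabla$ be the average of the $\nabla_i$, and choose $\xi$ of length $\delta/2$ opposite to $\bar\nabla$. The last three displays give
$$\frac\delta2\|\bar\nabla\|\le\frac{\delta^2}4+\frac\delta2\Big(\frac G{\sqrt m}+2\epsilon\Big).$$
For large $C_0$, this implies $\|\bar\nabla\|\le\delta$. Finally,
$$\frac1m\sum_ih_iv_i-q=\bar\nabla-\frac\lambda m\sum_i(\beta_i-\bar\beta),$$
which has norm at most $2\delta$. ∎

### Proof of Lemma 2

Let $P=(k+1)^2$. Every active level has $p_j\ge1/P$. Since $k\ge11$, our choice of $W$ satisfies
$$W\ge400P\sigma^{-2}\ln(1/\rho)\ge P\ln(k+1).\tag{11}$$
In particular, $V_j\le W+P\le2W$ at all times.

*Mistakes.* Put $\epsilon=\ln(k+1)/W$ and $\Xi=\sum_{j\text{ active}}e^{-\epsilon V_j}$. By (11), $\epsilon/p_j\le1$. A flag at level $j$ therefore lowers $\Xi$ by at least
$$p_j\Xi\,(1-e^{-\epsilon/p_j})\ge\epsilon\Xi/2 .$$
Initially $\Xi=k+1$, and $\Xi>1/(k+1)$ while the batch continues. So the batch has ended by its $4W$th flag. Every mistake is flagged.

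*Updates.* The vector $\bar a_j$ is a convex combination of update vectors, so it inherits (i). For round $t$ of the batch, let $I_t=1/p_j$ if level $j$ is drawn and the round is flagged, and let $I_t=0$ otherwise. Define
$$D_t=I_t\,(y_t\langle u,x_t\rangle-3\sigma-\langle u,a_t\rangle),\qquad Y_t=I_t\,\gamma\ell_t .$$
Conditionally on the past and on the agent, $\mathbb E[D_t]\le0$ by (ii), and $\mathbb E[Y_t]\le\gamma\ell_t$. Also $|D_t|\le7I_t\le7P$, so $\sum_tD_t^2\le49PV_j\le98PW$.

Let $c=\sigma/(200P)$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the process $\exp(c\sum D_t-c^2\sum D_t^2)$ is a supermartingale. By Ville's inequality and (11), with probability at least $1-\rho$,
$$\sum_tD_t\le98cPW+\frac{\ln(1/\rho)}c\le\sigma W .$$
Next, $0\le Y_t\le2P$ and $e^z\le1+2z$ on $[0,1]$. Hence $\exp(\sum(Y_t-2\gamma\ell_t)/(2P))$ is a supermartingale. With probability at least $1-\rho$,
$$\sum_tY_t\le2\gamma\sum_t\ell_t+2P\ln(1/\rho)\le2\gamma\sum_t\ell_t+\sigma W .$$
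On these two events, the inequality $y_t\langle u,x_t\rangle\ge\gamma-\gamma\ell_t$ gives
$$\langle u,A_j\rangle\ge(\gamma-3\sigma)V_j-2\gamma\sum_t\ell_t-2\sigma W .$$
If the batch ends, then $V_j\ge W$. Dividing by $V_j$ and using $5\sigma\le\gamma/2$ proves (7). ∎
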